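# Binary sparse signal recovery from exclusive-or observation: the exact noise threshold and list recovery at nearly twice the sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exclusive-or observation of a sparse binary signal arises in binary sensor networks and in syndrome decoding. Suppose that the measurement matrix has $n$ columns of weight $n_c$, that any two columns share at most $n_s$ rows, and that at most $n_v$ observations are flipped. Matching pursuit is known to recover a signal with $k$ ones if $n_c>(2k-1)n_s+2n_v$. We show that, for known $k$, unique recovery holds for all such matrices if and only if $n_c>(2k-1)n_s+n_v/k$ and $n_c>n_s+n_v$. A polynomial-time algorithm attains this threshold. For fixed $\varepsilon>0$ and $(k-1)n_s\le(1-\varepsilon)n_c$, we list all consistent $k$-sparse signals in time $n^{O(\log n+n_v/n_c)}$. The time is polynomial if the matrix $A$ has constant row weight, the second eigenvalue of $A^TA$ is $O(n_c)$, and $n_v=O(n_c)$. For general matrices with $kn_s\le\kappa n_c$ and any fixed $\kappa>1/2$, a noiseless observation can have $n^{\Omega(\log n)}$ sparse solutions. Under the randomized exponential time hypothesis, finding one cannot be done in time $n^{o(\log n)}$.

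**Keywords:** Binary sparse signal recovery; Logic observation; LDPC matrix; List decoding

## 1. Introduction

In a binary sensor network, a few targets occupy some of $n$ locations, and each sensor reports one bit about its field of view. When this bit is a parity, locating the targets amounts to finding a sparse solution of a linear system over $F_2$. The same problem is the syndrome decoding of a low-density parity-check (LDPC) code. Guarantees in terms of the column weight $n_c$ and the maximal column overlap $n_s$ are useful because both numbers are easy to compute from the matrix.

Hu et al. [1, Theorems 4.1 and 4.3] proved that their matching pursuit algorithm recovers a signal with $k$ ones, in the presence of $n_v$ flipped observations, whenever

$$n_c>(2k-1)n_s+2n_v. \tag{1}$$

The corresponding guarantees in coding theory stop at the same point. Tillich [2] showed that majority-logic decoding corrects $\lfloor n_c/(2n_s)\rfloor$ errors. Santini et al. [3] refined this using the individual overlaps, and their general bound reduces to (1) with $n_v=0$ when only $n_c$ and $n_s$ are known. Brkic et al. [4] record the bound $\lfloor n_c/2\rfloor-n_v$ for one-step majority logic with faulty parity gates, which is (1) with $n_s=1$.

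Stronger guarantees are known under other hypotheses. They include unique decoding under expansion [5,6], list decoding of expander-based Tanner codes up to the Johnson bound [7], and list decoding of Reed–Muller codes of fixed order up to their distance [8]. Recent work [9] list decodes LDPC codes in time $2^{o(n)}$. Lists of sparse approximations over the real numbers were studied in [10]. We know of no earlier polynomial or quasi-polynomial algorithm that passes the sparsity $n_c/(2n_s)$ by a constant factor using only the overlap assumption over $F_2$.

Our algorithms modify the correlation used in matching pursuit. From the correlation of a column with the observation, we subtract its overlaps with an estimate of the signal, counting only the rows where the observation is 1. A row where the observation is 0 then helps the analysis: if a support column is cancelled there, part of its limited overlap has been spent.

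The contributions are as follows.

- For signals with exactly $k$ ones, unique recovery is possible for every matrix with parameter $(n_c,n_s)$ if and only if
$$n_c>(2k-1)n_s+\frac{n_v}{k}\qquad\text{and}\qquad n_c>n_s+n_v. \tag{2}$$
Under (2), recovery takes polynomial time (Theorem 4.1).
- For fixed $0<\varepsilon<1$, the condition
$$(k-1)n_s\le(1-\varepsilon)n_c \tag{3}$$
allows all consistent $k$-sparse signals to be listed in time $n^{O(\log n+n_v/n_c)}$ (Theorem 4.2). This is nearly twice the sparsity permitted by (1).
- Under (3), the time is polynomial if the row weight is constant, the second eigenvalue of $A^TA$ is $O(n_c)$, and $n_v=O(n_c)$ (Theorem 4.3). In particular, the LDPC codes of the planes $PG(2,2^s)$ are list decodable in polynomial time up to any fixed fraction below 1 of their minimum distance.
- For general matrices with $kn_s\le\kappa n_c$, $\kappa>1/2$ fixed, the exponent $\log n$ is necessary. This is unconditional for listing, and holds for finding a single solution under the randomized exponential time hypothesis (Theorem 4.4).

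Section 2 fixes the model and notation. Section 3 presents the algorithms, and Section 4 analyzes them and proves the lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2. Framework and basic notations

Let $A$ be an $m\times n$ binary matrix with $m\le n$. We write $Az$ for the real product, $A\otimes x=Ax \pmod 2$, and $\oplus$ for addition modulo 2. The observation model is

$$y=(A\otimes x)\oplus v,\qquad \|v\|_0\le n_v. \tag{4}$$

A binary vector $x$ is *$k$-sparse* if $\|x\|_0\le k$. It is *consistent* with $y$ if (4) holds for some $v$. Put $\Omega=\{1,\dots,n\}$ and $\nu=n_v/n_c$. The indicator vector of a set $S$ is $1_S$, and $e_j$ is the $j$th unit vector.

### 2.1. LDPC matrix

Let $A_i$ be the set of rows in which column $i$ has a 1.

**Definition 2.1** ([1]). Let $0<n_s<n_c$ be integers. The matrix $A$ is an *LDPC matrix with parameter $(n_c,n_s)$* if $|A_i|=n_c$ for all $i$ and $|A_i\cap A_j|\le n_s$ for all $i\ne j$.

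For $i\in I\subseteq\Omega$, a row of $A_i$ is *private in $I$* if no other column of $I$ contains it.

**Lemma 2.1.** *Let $|I|=u$. Each column of $I$ has at least $n_c-(u-1)n_s$ rows that are private in $I$. For every set $V$ of rows,*

$$\sum_{i\in I}|A_i\cap V|\le |V|+\binom u2 n_s. \tag{5}$$

**Proof.** The first claim follows from the definition. For (5), a row lying in $d$ columns of $I$ contributes $d\le1+\binom d2$. The numbers $\binom d2$ sum to at most $\binom u2n_s$. □

In [1] it is also required that $m<n$. Our counterexamples meet this requirement by *padding*. Take a prime $p$ with $n_c+m<p\le2(n_c+m)$. Form the incidence matrix whose rows are the points of $\{0,\dots,n_c-1\}\times F_p$ and whose columns are the $p^2$ non-vertical lines. It has column weight $n_c$, overlaps at most 1, and $p^2-n_cp>m$ more columns than rows. Appending it to $A$ as a diagonal block gives $m<n$, preserves the parameter, and increases the size only polynomially.

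### 2.2. Corrected correlation

For an observation $y$ with support $Y$, define

$$s_i=|A_i\cap Y|,\qquad b_{ij}=|A_i\cap A_j\cap Y|\quad(i\ne j),\qquad b_{ii}=0.$$

Thus $0\le b_{ij}\le n_s$. The *corrected correlation* of column $i$ at a real vector $z$ is

$$c_i(z)=s_i-\sum_j b_{ij}z_j. \tag{6}$$

## 3. The proposed algorithms

Each algorithm forms coarse estimates $z$ of the signal and selects the columns for which (6) is large. All three are deterministic.

### 3.1. Unique recovery algorithm

The first algorithm obtains its estimate from the usual linear relaxation of maximum coverage.

> **Algorithm CC1**
>
> *Task:* recover a signal with exactly $k$ ones under (2).
>
> 1. *Initialization.* If $k\le6$, search exhaustively and stop.
> 2. *Main iteration.* For each six-element set $G\subseteq\Omega$, let $Y'$ be the support of $y\oplus(A\otimes1_G)$. Find an optimal solution $z$ of
> $$\min\sum_{r\in Y'}\max\{0,1-(Az)_r\}\quad\text{s.t.}\quad z\in[0,1]^n,\ \ z_G=0,\ \ \sum_jz_j=k-6. \tag{7}$$
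> Let $T$ index the $k$ largest values of $c_i(z+1_G)$, computed from the original $y$. Test every $k$-element set having at most two elements outside $T$.
> 3. *Output.* A tested set whose indicator is consistent with $y$.

### 3.2. List recovery algorithms

Here the estimate comes from a short sample of the support, and all possible samples are tried. This is the exhaustive sampling idea of Arora, Karger and Karpinski [11]. For an integer $w\ge1$ and a tuple $J=(j_1,\dots,j_t)\in\Omega^t$, put

$$z_{w,J}=\frac wt\sum_{l=1}^te_{j_l},\qquad T(y,w,J)=\{i:c_i(z_{w,J})>\varepsilon n_c/2\}.$$

Let $k_0=512(1+\nu)/\varepsilon^3$.

> **Algorithm CC2**
>
> *Task:* list all consistent $k$-sparse signals under (3).
>
> 1. *Initialization.* If $k\le k_0$, search exhaustively and stop. Otherwise set $t=\lfloor32\varepsilon^{-2}\ln n\rfloor+1$.
> 2. *Main iteration.* Record the zero vector and all vectors $1_{T(y,w,J)}$ with $1\le w\le k$ and $J\in\Omega^t$.
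> 3. *Output.* All consistent $k$-sparse signals within Hamming distance $8\nu/\varepsilon$ of a recorded vector.

Now suppose that every row has weight $n_r$, and that the second largest eigenvalue of $A^TA$ is at most $\Lambda n_c$, where $\Lambda\ge1$. Then few columns have a correlation well above the average, and a shorter sample classifies most of them. Put

$$\beta=\varepsilon^2/8,\qquad W(y)=\{i:s_i\ge |Y|n_r/n+\beta n_c\}.$$

For a binary vector $p$, write $y^p=y\oplus(A\otimes p)$ for its residual.

> **Algorithm CC3**
>
> *Task:* list all consistent $k$-sparse signals under (3), for such a matrix.
>
> 1. *Initialization.* If $k\le k_0$, search exhaustively and stop. Otherwise set $t=\lceil32\varepsilon^{-2}\ln(8\Lambda/\beta^3)\rceil$ and $\mathcal P=\{0\}$.
> 2. *Main iteration.* Perform $\lceil2/\beta\rceil$ rounds. In each round, for every $p$ that was in $\mathcal P$ at its start, every $1\le w\le k$ and every $J\in\Omega^t$, add to $\mathcal P$ the vector
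> $$p\oplus1_{T(y^p,w,J)\cap W(y^p)}.$$
> 3. *Completion.* For every $p\in\mathcal P$ and integer $0\le w\le k/2$, record $p\oplus1_I$, where $I=\{i:s_i>wn_s+\varepsilon n_c/2\}$ is computed from $y^p$.
> 4. *Output.* All consistent $k$-sparse signals within Hamming distance $8\nu/\varepsilon$ of a recorded vector.

## 4. Analysis and discussions of algorithms

We first show that the corrected correlation at the true signal separates the support from its complement. Let $x=1_S$ satisfy (4), and put $V=\mathrm{supp}(v)$. Let $V^+$ consist of the rows of $Y$ lying in no column of $S$. Let $V^-$ consist of the rows outside $Y$ lying in exactly one column of $S$. These are disjoint subsets of $V$.

**Lemma 4.1.** *We have*

$$c_i(x)\le|A_i\cap V^+|\qquad\text{for } i\notin S,$$

$$c_i(x)\ge n_c-(|S|-1)n_s-|A_i\cap V^-|\qquad\text{for } i\in S.$$

**Proof.** Let $i\notin S$. Every row of $(A_i\cap Y)\setminus V^+$ lies in a column of $S$. Hence $\sum_{j\in S}b_{ij}\ge s_i-|A_i\cap V^+|$.

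Let $i\in S$. There are $n_c-s_i$ rows in $A_i\setminus Y$, and each of them outside $V^-$ lies in another column of $S$. The total overlap of $i$ with the other columns of $S$ is at most $(|S|-1)n_s$. The part of this overlap inside $Y$ therefore satisfies

$$\sum_{j\in S}b_{ij}\le(|S|-1)n_s-\bigl(n_c-s_i-|A_i\cap V^-|\bigr).$$

Rearranging gives both claims. □

### 4.1. Analysis of Algorithm CC1

**Theorem 4.1.** *Let $k\ge1$, $0<n_s<n_c$ and $n_v\ge0$ be integers.*

*(i) If (2) holds, then for every LDPC matrix with parameter $(n_c,n_s)$ and every $y$, at most one signal with exactly $k$ ones is consistent with $y$. When it exists, Algorithm CC1 finds it in polynomial time.*

*(ii) If (2) fails, there is such a matrix, with $m<n$, and an observation consistent with two different signals having exactly $k$ ones.*

**Proof.** Put $g=n_c-(2k-1)n_s$. Condition (2) reads $n_v<\min\{kg,\ n_c-n_s\}$, and it implies $g>0$.

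*Uniqueness.* Two distinct signals of weight $k$ differ in $2u$ positions, where $1\le u\le k$. By Lemma 2.1, their noiseless observations differ in at least $2u(n_c-(2u-1)n_s)$ rows. This expression is concave in $u$. Its values at $u=1$ and $u=k$ are $2(n_c-n_s)$ and $2kg$, both greater than $2n_v$. So the two signals cannot both be consistent with $y$.

*The coarse estimate.* Let $k\ge7$, let $x=1_S$ be the signal, and consider an iteration with $G\subset S$. Put $S'=S\setminus G$ and $k'=k-6$. For the optimal solution $z$ of (7), let

$$\tau=\sum_{i\in S'}(1-z_i)=\sum_{j\notin S'}z_j.$$

For $i\in S'$, let $P_i$ be the set of its rows that are private in $S'$. These sets are disjoint, and

$$\sum_{r\in P_i}\bigl(1-(Az)_r\bigr)\ge\bigl(n_c-(k'-1)n_s\bigr)(1-z_i)-n_s\tau.$$

Summing over $i\in S'$, with $P=\bigcup_iP_i$, gives

$$\sum_{r\in P}\bigl(1-(Az)_r\bigr)\ge(g+12n_s)\tau. \tag{8}$$

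The rows of $P\cap Y'$ contribute at most the optimal value of (7). Since $1_{S'}$ is feasible, this value is at most the number of rows of $Y'$ lying in no column of $S'$. All such rows belong to $V\setminus P$. Each row of $P\setminus Y'$ contributes at most 1 and belongs to $V\cap P$. Thus the left side of (8) is at most $n_v$. On the other hand, since $k\ge7$,

$$n_v<n_c-n_s=g+2(k-1)n_s\le\frac{k-1}{6}(g+12n_s).$$

It follows that $\tau<(k-1)/6$.

*The selected set.* The positive and negative parts of $z+1_G-x$ both have mass $\tau$. Hence $|c_i(z+1_G)-c_i(x)|\le\tau n_s$ for all $i$.

Suppose that $|S\setminus T|\ge3$. Choose distinct $i_1,i_2,i_3\in S\setminus T$ and distinct $j_1,j_2,j_3\in T\setminus S$. The choice of $T$ and Lemma 4.1 give

$$n_c-(k-1)n_s-2\tau n_s\le|A_{i_l}\cap V^-|+|A_{j_l}\cap V^+|,\qquad l=1,2,3.$$

The sets $A_{i_l}\cap V^-$ are disjoint. Summing over $l$ and applying (5) to $V^+$, we obtain

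$$3\bigl(n_c-(k-1)n_s-2\tau n_s\bigr)\le n_v+3n_s<n_c+2n_s.$$

Therefore $2n_c<(3k-1+6\tau)n_s<(4k-2)n_s$, which contradicts $g>0$. So $|S\setminus T|\le2$, and $S$ is tested. The algorithm solves at most $n^6$ linear programs and tests $O(k^2n^2)$ sets for each. This proves (i).

*Necessity.* It suffices to find two signals of weight $k$ whose noiseless observations are at distance at most $2n_v$, and then to pad the matrix.

If $n_v\ge n_c-n_s$, take two columns sharing exactly $n_s$ rows, and $k-1$ further columns disjoint from all others. The two signals use the latter columns and one of the first two. Their observations are at distance $2(n_c-n_s)$.

If $n_v\ge kg$, identify $2k$ columns with the vertices of the complete graph $K_{2k}$. Its edges split into $2k-1$ perfect matchings. Choose $\min\{n_c,(2k-1)n_s\}$ of these matchings, using each at most $n_s$ times, and make every chosen edge a row. Give each column $\max\{g,0\}$ additional rows of its own. The matrix has parameter $(n_c,n_s)$, and the sum of all columns modulo 2 has weight $2k\max\{g,0\}\le2n_v$. Splitting the columns into two halves gives the two signals. □

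**Remark 4.1.** Selecting the $k$ largest uncorrected correlations already tolerates $n_v<g$. Indeed, $s_i\ge n_c-(k-1)n_s-|V^-|$ on $S$, and $s_i\le kn_s+|V^+|$ off $S$. The content of Theorem 4.1 is the step from $g$ to the optimal $\min\{kg,n_c-n_s\}$.

### 4.2. Analysis of Algorithms CC2 and CC3

By Theorem 4.1(ii), uniqueness can fail once $n_c\le(2k-1)n_s$. A guarantee for all matrices in this range must therefore allow a list.

Given the noise support $V$, call a column $i$ *exceptional* if $|A_i\cap V|\ge\varepsilon n_c/4$.

**Lemma 4.2.** *Assume (3) and $k>k_0$. Let $x=1_S$ satisfy (4), with $w=|S|\le k$.*

*(i) There are at most $8\nu/\varepsilon$ exceptional columns.*

*(ii) Let $w\ge1$ and let $J$ be uniform in $S^t$. Each non-exceptional column lies in $S\,\triangle\,T(y,w,J)$ with probability at most $\exp(-t\varepsilon^2/32)$.*

**Proof.** (i) Suppose that $u=\lfloor8\nu/\varepsilon\rfloor+1$ columns are exceptional. Since $k>k_0$, we have $u-1\le\varepsilon(k-1)/4$, and so $(u-1)n_s\le\varepsilon n_c/4$. Then (5) gives

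$$n_v\ge\frac{u\varepsilon n_c}{4}-\binom u2n_s\ge\frac{u\varepsilon n_c}{8}>n_v,$$

a contradiction.

(ii) Let $i$ be non-exceptional. By Lemma 4.1 and (3), we have $c_i(x)>3\varepsilon n_c/4$ if $i\in S$, and $c_i(x)<\varepsilon n_c/4$ otherwise. The quantity

$$c_i(z_{w,J})=s_i-\frac1t\sum_{l=1}^t wb_{ij_l}$$

has expectation $c_i(x)$. The terms $wb_{ij_l}$ are independent and lie in $[0,2n_c]$, because $wn_s\le(k-1)n_s+n_s<2n_c$. A wrong decision requires a one-sided deviation of at least $\varepsilon n_c/4$. By Hoeffding's inequality, its probability is at most $\exp\bigl(-2t(\varepsilon n_c/4)^2/(2n_c)^2\bigr)$, which is the stated bound. □

**Theorem 4.2.** *Let $A$ be an LDPC matrix with parameter $(n_c,n_s)$, and assume (3). For every $y$ and $n_v$, Algorithm CC2 outputs exactly the consistent $k$-sparse signals. Its running time, and hence their number, is at most $n^{C(\log n+\nu)}$, where $C$ depends only on $\varepsilon$.*

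**Proof.** For $k\le k_0$, exhaustive search meets the bound. Let $k>k_0$, and let $x=1_S$ be a nonzero consistent $k$-sparse signal. The choice of $t$ gives $n\exp(-t\varepsilon^2/32)<1$. By Lemma 4.2(ii), for some $J\in S^t$ the set $T(y,|S|,J)$ agrees with $S$ on all non-exceptional columns. By Lemma 4.2(i), $x$ is within distance $8\nu/\varepsilon$ of this recorded vector. The zero signal is recorded directly. At most $(1+kn^t)(n+1)^{8\nu/\varepsilon}$ vectors are tested. □

**Remark 4.2.** The list contains every sparsest consistent signal, provided that its weight is at most $k$. With $n_v=0$, Algorithm CC2 thus solves the $l_0$ problem $(P_1)$ of [1] throughout the range (3). The exponent must depend on $\nu$: for $y=0$ and $\nu\le k$, all $\binom n{\lfloor\nu\rfloor}$ signals of weight $\lfloor\nu\rfloor$ are consistent.

**Remark 4.3.** The proof uses only that a noiseless sensor reports 0 for no target and 1 for a single target. Hence Theorem 4.2 also holds for the 'or' model of [1], with the corresponding consistency test.

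Next we remove the term $\log n$ for regular matrices with a small second eigenvalue.

**Theorem 4.3.** *Let $A$ be an LDPC matrix with parameter $(n_c,n_s)$, $m\le n$ and constant row weight. Suppose that the second largest eigenvalue of $A^TA$ is at most $\Lambda n_c$, with $\Lambda\ge1$, and assume (3). Then Algorithm CC3 outputs exactly the $k$-sparse signals consistent with (4), in time $n^{C(1+\log\Lambda+\nu)}$, where $C$ depends only on $\varepsilon$.*

**Proof.** Assume $k>k_0$, and fix a consistent $k$-sparse signal $x$ with noise $v$. For $p\in\mathcal P$, let $S=\mathrm{supp}(x\oplus p)$ and $w=|S|$. Then $y^p=(A\otimes1_S)\oplus v$. Below, $Y$, $s_i$ and $W$ refer to $y^p$.

We claim that if $k/2<w\le k$, the next round produces a vector at distance at most $(1-\beta/2)w$ from $x$. In this case $w>256(1+\nu)/\varepsilon^3$. By Lemma 2.1 and (3),

$$\varepsilon wn_c-n_v\le|Y|\le wn_c+n_v\le2wn_c.$$

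*The set $W$ contains a fixed fraction of $S$.* Counting the overlaps of one column gives $n_c(n_r-1)\le(n-1)n_s$. Also $n_r=nn_c/m\ge n_c\ge k$. Hence

$$\frac{wn_r}{n}\le\Bigl(\frac{k}{k-1}\Bigr)^2(1-\varepsilon)\le\Bigl(1+\frac3k\Bigr)(1-\varepsilon)\le1-\frac\varepsilon2.$$

Put $\mu=|Y|n_r/n$. Every row of $Y\setminus V$ lies in a column of $S$, so

$$\sum_{i\in S}(s_i-\mu)\ge\frac{\varepsilon|Y|}{2}-n_v\ge\frac{\varepsilon^2wn_c}{2}-2n_v\ge2\beta wn_c.$$

Each term is at most $n_c$, and each term with $i\notin W$ is less than $\beta n_c$. Therefore $|S\cap W|\ge\beta w$.

*The set $W$ is small.* The all-ones vector is an eigenvector of $AA^T$ for its largest eigenvalue $n_cn_r$. The real vector $y^p-(|Y|/m)\mathbf 1$ is orthogonal to it and has squared norm at most $|Y|$. Its image under $A^T$ is $(s_i-\mu)_i$. Thus

$$|W|\beta^2n_c^2\le\sum_i(s_i-\mu)^2\le\Lambda n_c|Y|,$$

and $|W|\le2\Lambda w/\beta^2$.

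*One round.* By Lemma 4.2(ii) and the choice of $t$, some $J\in S^t$ misclassifies at most $|W|\beta^3/(8\Lambda)\le\beta w/4$ non-exceptional columns of $W$. There are at most $8\nu/\varepsilon\le\beta w/4$ exceptional columns. Hence

$$\bigl|S\,\triangle\,(T(y^p,w,J)\cap W)\bigr|\le|S\setminus W|+\frac{\beta w}2\le\Bigl(1-\frac\beta2\Bigr)w.$$

This proves the claim.

*Completion.* Since $(1-\beta/2)^{2/\beta}<1/2$, the final $\mathcal P$ contains a vector $p$ with $w\le k/2$. For this $p$, we have $(2w-1)n_s\le(1-\varepsilon)n_c$. A non-exceptional column outside $S$ has $s_i<wn_s+\varepsilon n_c/4$. A non-exceptional column in $S$ has

$$s_i>n_c-(w-1)n_s-\frac{\varepsilon n_c}4\ge wn_s+\frac{3\varepsilon n_c}4.$$

So Step 3 records a vector that differs from $x$ only on exceptional columns, and $x$ is output. Finally, $|\mathcal P|\le(1+kn^t)^{\lceil2/\beta\rceil}$, which gives the running time. □

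### 4.3. Construction of LDPC matrices with many solutions

We now show that the term $\log n$ in Theorem 4.2 cannot be removed for general matrices. The randomized exponential time hypothesis (rETH) states that 3-SAT on $N$ variables has no bounded-error randomized algorithm with running time $2^{o(N)}$.

**Theorem 4.4.** *Fix $\kappa>1/2$. Consider noiseless observations by LDPC matrices with $m<n$, and sparsities $k$ satisfying $kn_s\le\kappa n_c$.*

*(i) There is $c>0$ such that, for infinitely many $n$, some such instance has at least $n^{c\log n}$ solutions of weight $k$.*

*(ii) Under rETH, no randomized algorithm decides in time $n^{o(\log n)}$ whether such an instance has a $k$-sparse solution.*

The rows will be cones in a symplectic space. Such cones are known in finite geometry as blocking sets [12] and as dual codewords [13]. What we need is that two kinds of cones place their overlaps on different pairs of columns. Deriving hardness from a coset with many light vectors follows Dumer, Micciancio and Sudan [14]. Reductions of size $2^{O(\sqrt N)}$ are familiar from [15], and the grouping of variables and clauses below is a harmonious colouring, as in [16].

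We use the theorem of Bose and Burton [17] in the following form, where a *point* is a one-dimensional subspace. A set of points of $F_q^{2h}$ that meets every $(h+1)$-dimensional subspace has at least $(q^h-1)/(q-1)$ elements. Equality holds only for the point set of an $h$-dimensional subspace.

**Proof.** Fix a power of two $q\ge8$ with $(q+8)/(2(q-1))\le\kappa$, and let $h\ge2$. Equip $X=F_q^{2h}$ with a nondegenerate alternating form. The columns will be the $n_0$ points of $X$. A *Lagrangian* is a totally isotropic subspace of dimension $h$. It has $k=(q^h-1)/(q-1)$ points.

*Step 1: two sets of constant parity.* Fix a totally isotropic subspace $K$ of dimension $h-2$. Then $K^\perp/K$ is a four-dimensional symplectic space. We define two sets of points in it.

Let $O$ be the set of $q^2+1$ singular points of an elliptic quadratic form whose polar form is the given alternating form. On a totally isotropic two-dimensional subspace $\ell$, the quadratic form is the square of a linear form. This linear form is nonzero because the quadric is elliptic. So $\ell$ contains exactly one point of $O$. In particular, distinct points of $O$ are not orthogonal.

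Let $H$ be the set of points of $E\cup E^\perp$, where $E$ is a nondegenerate two-dimensional subspace. If $\ell$ contains a point $p$ of $E$, then $\ell\subset p^\perp=p+E^\perp$, so $\ell$ meets $E^\perp$. The converse holds by symmetry, and $\ell\ne E,E^\perp$. Thus $\ell$ contains zero or two points of $H$.

Each point of $K^\perp/K$ has a fibre of $f=q^{h-2}$ points in $K^\perp\setminus K$. Let $R_0$ be the union of the fibres over $H$. Let $R_1$ be the union of the fibres over $O$, together with the points of $K$.

Let $U$ be a Lagrangian, and put $d=\dim(U\cap K)$. Then $U\cap K^\perp=(U+K)^\perp$ has dimension $d+2$. Its image in $K^\perp/K$ is therefore totally isotropic of dimension two. Hence $|U\cap R_0|$ is $0$ or $2q^d$, which is even. Likewise $|U\cap R_1|=1+q+\dots+q^d$, which is odd. The same parities hold for all images of $R_0$ and $R_1$ under the symplectic group $\mathrm{Sp}(X)$.

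*Step 2: overlaps.* Within $R_0$, a point is orthogonal to fewer than $(q+2)f$ other points and non-orthogonal to $qf$ points. Within $R_1$, a point is non-orthogonal to at most $q^2f$ points. Two orthogonal points of $R_1$ either lie in one fibre or include a point of $K$, and $K$ has fewer than $f$ points. So a point of $R_1$ is orthogonal to at most $3f$ others on average.

In the whole space, a point is orthogonal to at least $q^{2h-2}$ other points and non-orthogonal to $q^{2h-1}$ points. By Witt's theorem, $\mathrm{Sp}(X)$ is transitive on the ordered pairs of distinct points of each of these two kinds.

Put $L=n_0^4|R_0||R_1|$ and $\eta=Lq^{-h}$. For $a=0,1$, draw $Ln_0/|R_a|$ independent uniform images of $R_a$ under $\mathrm{Sp}(X)$, and call them sets of type $a$. By the counts above, the expected number of sets containing a given pair of distinct points is at most the following.

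| | orthogonal pair | non-orthogonal pair |
|---|---|---|
| type 0 | $(q+2)\eta$ | $\eta$ |
| type 1 | $3\eta$ | $q\eta$ |

Each count is binomial with mean at most $L$. By Chebyshev's inequality, it exceeds its mean by more than $\eta$ with probability at most $L/\eta^2\le n_0^2/L$. There are at most $n_0^2$ counts. So with probability at least $3/4$, none exceeds its table entry by more than $\eta$. This event can be checked directly, and we fix an outcome in which it holds.

*Step 3: the matrix.* Add at most $n_0+1$ subspaces $F$ of dimension $h+1$, chosen so that their vectors $(1_F,1)\in F_2^{n_0+1}$ span the corresponding vectors of all such subspaces. They can be found in time polynomial in $n_0$: start with one subspace, apply elementary matrices to those already kept, and keep any image that enlarges the span. Each added subspace meets every Lagrangian in a nonzero subspace, hence in an odd number of points. Since $n_0+1\le\eta$, every pair of points now lies in at most $(q+8)\eta$ sets.

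It remains to equalize the column weights. Identify $X$ with $F_{q^h}^2$, with the form $\mathrm{Tr}(u_1u_2'-u_2u_1')$, where the trace is taken to $F_q$. The group $\Gamma=SL_2(q^h)$ preserves the form, is transitive on points, and has order less than $q^{3h}$.

For every set $R$ chosen so far and every $\gamma\in\Gamma$, make $\gamma R$ a row of $A$. Its observation is 0 if $R$ has type 0, and 1 otherwise. By transitivity, all columns have the same weight $n_c\ge2L|\Gamma|$, and each lies in exactly $L|\Gamma|$ rows of type 0. We may take $n_s=\lfloor(q+8)\eta|\Gamma|\rfloor$. Then $0<n_s<n_c$ and

$$\frac{kn_s}{n_c}\le\frac{q+8}{2(q-1)}\le\kappa.$$

The matrix has size $q^{O(h)}$ and is built in randomized time $q^{O(h)}$.

*Step 4: the $k$-sparse solutions are exactly the Lagrangians.* Every Lagrangian is a solution by Steps 1 and 3. Conversely, let $1_S$ be a $k$-sparse solution. By the spanning property, $S$ meets every $(h+1)$-dimensional subspace in an odd number of points. The Bose–Burton theorem shows that $S$ is an $h$-dimensional subspace.

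Suppose that $S$ is not totally isotropic. Then some $i\in S$ is non-orthogonal to $q^{h-1}$ points of $S$, and orthogonal to fewer than $q^{h-1}/(q-1)$ others. Each of the $L|\Gamma|$ rows of type 0 through $i$ must contain another point of $S$. By Step 2, the number of rows that do so is at most

$$\eta|\Gamma|\,q^{h-1}\Bigl(2+\frac{q+3}{q-1}\Bigr)=L|\Gamma|\,\frac{3q+1}{q(q-1)}<L|\Gamma|.$$

This contradiction shows that $S$ is a Lagrangian.

Padding, with observation 0 on the new rows, adds no $k$-sparse solutions, because the original block already requires $k$ ones. In a symplectic basis, $X=F_q^h\times F_q^h$, and the Lagrangians with no point in $\{0\}\times F_q^h$ are the graphs $\{(u,Mu)\}$ of the symmetric matrices $M$. There are $q^{h(h+1)/2}$ of them, while $n=q^{\Theta(h)}$. This proves (i).

*Step 5: encoding a formula.* Consider formulas with at most $N$ variables and at most $N$ clauses, in which each clause has at most three distinct variables and each variable occurs at most three times. By the sparsification lemma [18] and the usual copying of variables, rETH excludes time $2^{o(N)}$ for these formulas.

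Put $\rho=\lceil\sqrt N\rceil$. Each variable shares a clause with at most six others. Colour the variables greedily with seven colours and split the colour classes. This gives at most $\rho+7$ groups of size at most $\rho$, such that no clause contains two variables of one group.

Say that two clauses conflict if they contain variables from a common group. Each clause conflicts with at most $9\rho$ others, so the clauses split greedily into at most $9\rho+1$ conflict-free groups. Between a variable group and a clause group there is now at most one occurrence of a variable in a clause.

Let $h=O(\sqrt N)$ be the total number of groups, and index the coordinates of $F_q^h$ by the groups. For each group $a$, define a set $Z_a\subseteq\{0,1\}^h$. Coordinate $b$ of a vector represents the value of the variable in the occurrence between $a$ and $b$, and must be 0 if there is no such occurrence. For a variable group, $Z_a$ consists of the vectors that give equal values to all occurrences of each variable. For a clause group, $Z_a$ consists of the vectors that satisfy all its clauses. The formula is satisfiable if and only if some symmetric $M$ has $Me_a\in Z_a$ for every $a$.

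From the matrix of Step 3, delete the points of $\{0\}\times F_q^h$ and all points spanned by vectors $(e_a,z)$ with $z\notin Z_a$. Then pad. The parameter $(n_c,n_s)$ is unchanged. By Step 4, a $k$-sparse solution remains exactly when the formula is satisfiable. The instance has $n=2^{O(\sqrt N)}$ columns, so time $n^{o(\log n)}$ would decide satisfiability in time $2^{o(N)}$. This proves (ii). □

**Remark 4.4.** In the noiseless case, (1) holds whenever $kn_s\le n_c/2$. Under rETH, $\kappa=1/2$ is therefore the exact limit of polynomial-time recovery for general matrices with $kn_s\le\kappa n_c$. For fixed $1/2<\kappa<1$, Theorems 4.2 and 4.4 show that the optimal exponent has order $\log n$.

## 5. Numerical examples

The values in this section are computed from the theorems and are not simulations.

### 5.1. Unique recovery

Take $n_c=129$ and $n_s=1$. The table gives the largest number of flipped observations allowed by each guarantee.

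| $k$ | 16 | 32 | 48 | 60 | 64 |
|---|---|---|---|---|---|
| Condition (1) | 48 | 32 | 16 | 4 | 0 |
| Remark 4.1 | 97 | 65 | 33 | 9 | 1 |
| Theorem 4.1 | 127 | 127 | 127 | 127 | 127 |

By Theorem 4.1(ii), no entry in the last row can be increased.

### 5.2. List recovery

Let $A$ be the line–point incidence matrix of $PG(2,q)$, with $q$ a power of two. Then $m=n=q^2+q+1$, $n_c=n_r=q+1$ and $n_s=1$. The second eigenvalue of $A^TA$ is $q$, so we may take $\Lambda=1$. The binary code with parity-check matrix $A$ has minimum distance $d=q+2$ [19].

Condition (1) covers $q/2$ errors. The Johnson radius $\frac n2\bigl(1-\sqrt{1-2d/n}\bigr)$ is only $d/2+O(1)$. For any fixed $\varepsilon>0$, the value $k=\lfloor(1-\varepsilon)d\rfloor$ satisfies (3). Applying Theorem 4.3 to the syndrome of a received word therefore lists all codewords within distance $(1-\varepsilon)d$ in time polynomial in $n$.

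## 6. Conclusion

We have determined the exact condition on $n_c$, $n_s$, $k$ and $n_v$ for unique recovery of a signal with $k$ ones from exclusive-or observation, and attained it in polynomial time. With a list, the same assumptions on the matrix support nearly twice the sparsity. For $n_v=O(n_c)$, listing takes polynomial time on regular matrices with second eigenvalue $O(n_c)$, and time $n^{O(\log n)}$ on general matrices, where that exponent is optimal in order.

The constants in the exponents are large, so the algorithms are not practical replacements for matching pursuit in their present form. We also leave open whether the number of solutions remains quasi-polynomial when $k$ is a constant multiple of $n_c/n_s$ with the constant at least 1.
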